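\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ps}{\widehat I_{\mathrm{PS}}}
\newcommand{\qc}{\widehat I_{\mathrm{QC}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\allowdisplaybreaks

\title{On the Convergence of Importance Sampling\\ with Pareto Smoothing and Quantile Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto smoothed importance sampling (PSIS) is a standard remedy for heavy-tailed importance weights. From $n$ draws, it replaces the largest $3\sqrt n$ weights by quantiles of a fitted generalized Pareto law. Its sample size guidelines presume an error of order $n^{-\min\{1/2,1-k\}}$ for tail index $k$, but this rate has not been proved. We determine the convergence rate of PSIS as implemented, with estimated parameters. Up to boundary cases, the presumed rate holds exactly when a second-order tail index exceeds $\min\{k,1-k\}$, and we then identify the limit law. Otherwise an explicit bias dominates. For leave-one-out cross-validation in Gaussian linear regression, the error is $n^{-(1-k)/2+o(1)}$, which is polynomially worse than with no smoothing at all. No other consistent fit repairs this for all bounded integrands. The cause is the quantile schedule. We show that clipping only the $O(\log(1/\delta))$ largest weights is optimal at confidence $1-\delta$, up to a universal constant, for every weight distribution.
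\end{abstract}

\section{Introduction}
Much of Bayesian computation reuses draws from one distribution to compute expectations under another. Importance sampling does this by weighting each draw with a density ratio. When the proposal is narrower than the target, these ratios are heavy-tailed and a few draws dominate the estimate. This happens even in Gaussian linear regression when a single observation is deleted \citep{peruggia}. A natural response is to \emph{clip} the weights. The threshold may be a prescribed function of the sample size \citep{ionides}, an order statistic \citep{koblents}, or the outcome of a balancing rule \citep{orenstein}. Each choice trades variance for bias.

\paragraph{Pareto smoothing.}
\citet{psis} proposed to restore the clipped mass from a model. Their method, PSIS, fits a generalized Pareto distribution (GPD) to the weights above an empirical quantile and substitutes the fitted quantiles for them. It is widely used for cross-validation \citep{loo} and for checking variational approximations \citep{yao18}. Recent work explores it within sequential Monte Carlo \citep{tan} and places it in a wider post-stratification framework \citep{yao26}.

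Its theory is much less developed. \citet{psis} prove consistency and vanishing variance for an idealized version whose GPD parameters are not estimated. From calculations with Pareto tails and from simulations, they argue that the error decays roughly as $n^{-\min\{1/2,1-k\}}$, where $k$ is the tail index. This underlies their minimum sample size $10^{1/(1-k)}$. To our knowledge, it has remained open whether the actual algorithm has this rate, and even whether it is $\sqrt n$-consistent when the weights have finite variance.

We answer both questions, starting from the analysis of SGD with quantile clipping by \citet{shulgin}, who build on \citet{merad}. There, clipping a fraction $h$ of the samples costs a bias of order $h^{1-1/q}$ under a $q$-th moment bound, up to a positive rescaling of the mean. The schedule for $h$ therefore governs the rate. This viewpoint suits self-normalized importance sampling, where a common rescaling of the weights cancels. PSIS is quantile clipping with $h=3/\sqrt n$, followed by an attempt to cancel the bias. We compute how much of the bias survives, and find that in Gaussian problems smoothing gains only a logarithmic factor. We then show that the much faster schedule $h\asymp\log(1/\delta)/n$ is optimal and needs no tail model.

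\section{Problem and Assumptions}
Let $\xi_1,\dots,\xi_n$ be independent draws from a proposal. Let $r\ge0$ be the density of the target with respect to the proposal, so that $\E r=1$. For an integrand with $|f|\le1$, write $r_i=r(\xi_i)$ and $f_i=f(\xi_i)$. We estimate
\begin{equation}\label{eq:problem}
I=\E[rf]\qquad\text{by}\qquad \widehat I(w)=\frac{\sum_i w_if_i}{\sum_i w_i},
\end{equation}
with the convention $0/0=0$. Plain importance sampling takes $w_i=r_i$. All methods below need $r$ only up to a constant factor.

Let $V(x)$ be the $(1-e^{-x})$-quantile of $r$. Then $r$ has the law of $V(Y)$, where $Y$ always denotes a standard exponential variable. The tail is exactly generalized Pareto when the \emph{local shape} $\kappa=V''/V'$ is constant. Hence $A=\kappa'$ measures the departure from the model.

\begin{assumption}[Weights]\label{ass:tail}
For large $x$, the function $V$ is three times continuously differentiable and $V'>0$. As $x\to\infty$, we have $\kappa(x)\to k\in(0,1)$ and $A(x)\to0$. Moreover, $A$ is eventually nonzero and, for some $\lambda\in[0,\infty)$,
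\begin{equation}\label{eq:second}
A(x+y)/A(x)\to e^{-\lambda y}\qquad\text{for every }y.
\end{equation}
We also allow $A$ to be eventually zero, and then set $\lambda=\infty$.
\end{assumption}
Conditions of this type come from the study of penultimate approximations in extreme value theory \citep{gomes,worms}. Under Assumption~\ref{ass:tail}, $\E r^q<\infty$ for $q<1/k$.

\begin{assumption}[Integrand]\label{ass:f}
As $t\to\infty$, the conditional law of $f$ given $r=t$ converges weakly to a law $\pi$, with mean $f_\infty$.
\end{assumption}

Throughout, $\nu=\min\{1/2,1-k\}$. By the Marcinkiewicz--Zygmund law, plain importance sampling has error $O_p(n^{-\nu+\eta})$ for every $\eta>0$.

\section{Importance Sampling with Pareto Smoothing}
Order the weights as $r_{(1)}\ge\dots\ge r_{(n)}$ and fix a tail length $M$. The threshold is $\tau=r_{(M+1)}$, and the excesses are $z_i=r_{(i)}-\tau$ for $i\le M$. Put $D_\gamma(y)=\int_0^ye^{\gamma s}ds$. The GPD with shape $\gamma$ and scale $\sigma$ is the law of $\sigma D_\gamma(Y)$. Given estimates $(\hat k,\hat\sigma)$, the PSIS estimator $\ps$ is \eqref{eq:problem} with
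\begin{equation}\label{eq:psis}
w_{(i)}=\min\bigl\{\tau+\hat\sigma D_{\hat k}(y_i),\ r_{(1)}\bigr\},\qquad y_i=\log\frac{M}{i-1/2},\qquad i\le M,
\end{equation}
and with $w_{(i)}=r_{(i)}$ for $i>M$.

The estimates are those of \citet{zhang}, with a slight shrinkage of the shape. The profile log-likelihood in $b=\gamma/\sigma$ is
\[
\ell(b)=\log\frac{b}{g(b)}-g(b)-1,\qquad g(b)=\frac1M\sum_{i\le M}\log(1+bz_i),
\]
extended continuously to $b=0$. Let $z^*$ be the lower quartile of the excesses. Let $J=J_0+\lfloor\sqrt M\rfloor$ for a constant $J_0$. Then
\begin{equation}\label{eq:fit}
\begin{gathered}
b_j=-\frac1{z_1}+\frac{\sqrt{J/(j-1/2)}-1}{3z^*}\quad(j\le J),\qquad
\hat b=\frac{\sum_jb_je^{M\ell(b_j)}}{\sum_je^{M\ell(b_j)}},\\
\hat\sigma=\frac{g(\hat b)}{\hat b},\qquad
\hat k=\frac{Mg(\hat b)+5}{M+10}.
\end{gathered}
\end{equation}
We treat every schedule $M\asymp n^\theta$ with $\theta\in(0,1)$, and write $h=M/n$ and $x_n=\log(1/h)$. The default $M\approx\min\{n/5,3\sqrt n\}$ has $\theta=1/2$.

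\subsection{Preliminaries}
We first record what clipping at a quantile costs. For $h\in(0,1)$ define
\begin{equation}\label{eq:K}
K(h)=\inf_{t\ge0}\Bigl\{\E(r-t)_++\sqrt{h\,\E\min\{r,t\}^2}\Bigr\}.
\end{equation}
This is a form of Peetre's $K$-functional for the pair $(L^1,L^2)$. The next lemma adapts Lemma~1 of \citet{shulgin}, which is due to \citet{merad}, with $K$ in place of a single moment.

\begin{lemma}\label{lem:clip}
For every law of $r$ and every $h\in(0,1)$, the quantile $\tau_h=V(\log(1/h))$ satisfies
\[
h\tau_h+\E(r-\tau_h)_+\le K(h),\qquad \sqrt{h\,\E\min\{r,\tau_h\}^2}\le2K(h).
\]
Furthermore, $\sqrt h\le K(h)\le2(\E r^q)^{1/q}h^{1-1/q}$ for every $q\in(1,2]$.
\end{lemma}

Under Assumption~\ref{ass:tail}, the clipped mass is
\begin{equation}\label{eq:lost}
\E(r-\tau_h)_+=h\int_0^\infty V'(x_n+s)e^{-s}ds\sim\frac{hV'(x_n)}{1-k}=h^{1-k+o(1)}.
\end{equation}
For the default schedule this is $n^{-(1-k)/2+o(1)}$, far above $n^{-\nu}$. PSIS can match plain importance sampling only if the fit returns this mass with polynomially small relative error.

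\subsection{Convergence analysis}
The next lemma gives that relative error. Define
\begin{equation}\label{eq:beta}
\beta=\frac{2k^2}{(1-k)^2(1-k+\lambda)(1+\lambda)(1+k+\lambda)},\qquad B_n=\beta\,hV'(x_n)A(x_n).
\end{equation}
Then $|B_n|=n^{-\mu+o(1)}$, where
\[
\mu=(1-\theta)(1-k+\lambda).
\]
For $\lambda=\infty$, read $\beta=B_n=0$ and $\mu=\infty$.

\begin{lemma}\label{lem:fit}
Suppose Assumption~\ref{ass:tail} holds, and let $e(t)=\E[r-t\mid r>t]$ be the true mean excess. The fit \eqref{eq:fit} satisfies $\hat k\to k$ and $\hat\sigma/V'(x_n)\to1$ in probability, and
\[
\frac1{V'(x_n)}\Bigl(e(\tau)-\frac{\hat\sigma}{1-\hat k}\Bigr)=\beta A(x_n)\bigl(1+o_p(1)\bigr)+O_p\Bigl(\sqrt{\tfrac{\log M}{M}}\Bigr).
\]
\end{lemma}
The constant $\beta$ is an interpolation error. The two likelihood equations force a Laplace transform of the misfit to vanish at $1$ and at $1+k$. The tail mass depends on its value at a third point, $1-k$.

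\begin{theorem}[General case]\label{thm:main}
Suppose Assumptions~\ref{ass:tail} and~\ref{ass:f} hold and $M\asymp n^\theta$. Then $\ps-I=O_p(n^{-\min\{\mu,\nu\}+\eta})$ for every $\eta>0$. More precisely:
\begin{enumerate}
\item[(i)] If $\mu<\nu$, then $(\ps-I)/B_n\to I-f_\infty$ in probability.
\item[(ii)] If $\mu>\nu$ and $k<1/2$, then $\sqrt n\,(\ps-I)\Rightarrow\mathcal N\bigl(0,\E[r^2(f-I)^2]\bigr)$.
\item[(iii)] If $\mu>\nu$ and $k>1/2$, put $a_n=V(\log n)=n^{k+o(1)}$ and $p_i=(i-1/2)^{-k}$. Then
\[
\frac n{a_n}(\ps-I)\Rightarrow(f_\infty-I)\Bigl[(2^k-1)\zeta(k)-\sum_{i\ge1}(p_i-Y^{-k})_+\Bigr]+\sum_{i\ge1}\min\{p_i,Y^{-k}\}(F_i-f_\infty).
\]
Here $\zeta$ is Riemann's zeta function, and the $F_i\sim\pi$ are independent of each other and of $Y$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Default tail length]\label{cor:default}
In Theorem~\ref{thm:main}, let $M\sim3\sqrt n$ and $f_\infty\ne I$. If $\lambda\ge\min\{k,1-k\}$, then the error of PSIS is $O_p(n^{-\nu+\eta})$ for every $\eta>0$. If $\lambda<\min\{k,1-k\}$, then
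\[
|\ps-I|=n^{-(1-k+\lambda)/2+o_p(1)},
\]
which exceeds the error of plain importance sampling by a power of $n$.
\end{corollary}
Indeed, for $\theta=1/2$ the inequality $\mu<\nu$ reads $\lambda<\min\{k,1-k\}$.

In case (ii), smoothing has no first-order effect. In case (iii) it helps. The exponent is unchanged, but the limit has finite moments of all orders, unlike the stable limits of raw heavy-tailed sums. In case (i) it hurts, and the leading error is deterministic, so repeated runs will not reveal it. Since $\hat k\to k$, the usual diagnostic $\hat k<0.7$ also raises no warning when $k<0.7$.

\subsection{Comparison to clipping and to tail-fitted means}
By \eqref{eq:lost} and \eqref{eq:beta}, smoothing multiplies the mass lost to clipping by $(1-k)\beta A(x_n)$. For $\lambda=0$ this factor is $n^{o(1)}$. The exponent is then that of Lemma~\ref{lem:clip} with $q=1/k$ when $k\ge1/2$, and that of \eqref{eq:lost} in general.

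The closest results in extreme value theory are those of \citet{peng} and \citet{johansson}. They estimate a heavy-tailed mean by integrating a fitted tail, and prove asymptotic normality for suitably chosen thresholds. The asymptotic bias of GPD maximum likelihood estimates was computed by \citet{smith} and \citet{drees}. Theorem~\ref{thm:main} differs in three ways. It covers a prescribed threshold, including the case where the bias dominates. It treats the estimator \eqref{eq:psis}--\eqref{eq:fit} itself, whose midpoint quantiles and cap make the limit in (iii) non-Gaussian. Finally, for $\lambda=0$ the usual second-order term $\kappa-k$ is absorbed by the fitted shape, and the error comes from the smaller quantity $\kappa'$.

\subsection{Bias due to smoothing}
Case (i) contains the most basic uses of the method.

\begin{example}[Gaussian problems]\label{ex:gauss}
Let $r\propto\exp\{k(Z+c)^2/2\}$, where $Z\sim\mathcal N(0,1)$, $k\in(0,1)$ and $c\in\mathbb R$. Then Assumption~\ref{ass:tail} holds with $\lambda=0$. Specifically,
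\[
A(x)\sim-k|c|(2x)^{-3/2}\quad\text{if }c\ne0,\qquad A(x)\sim k/(2x^2)\quad\text{if }c=0.
\]
\end{example}
This covers the proposal $\mathcal N(0,1)$ with any Gaussian target of variance $s^2>1$, for which $k=1-s^{-2}$.

It also covers leave-one-out cross-validation. Consider linear regression with a Gaussian prior on the coefficients $\xi$ and known noise variance $s^2$. The proposal is the full posterior, with covariance $\Sigma$. Deleting an observation with covariate $u\ne0$ and response $v$ gives
\[
r\propto1/f,\qquad f(\xi)=\exp\{-(v-u^\top\xi)^2/(2s^2)\}.
\]
This is Example~\ref{ex:gauss} with $k$ equal to the leverage $u^\top\Sigma u/s^2\in(0,1)$. The leave-one-out predictive density is $I/\sqrt{2\pi s^2}$, and $f_\infty=0<I$. Hence, \emph{for every data set and every such observation, default PSIS estimates this density with error $n^{-(1-k)/2+o_p(1)}$}. It is never $\sqrt n$-consistent. For $k\ge1/2$, its exponent is half that of plain importance sampling.

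These statements are asymptotic, and the constants are small. For $k=1/2$ and $c=0$, the surviving fraction of the clipped mass is asymptotic to $1/(3x_n^2)$, an expression of about one percent at $n=10^6$. The loss may thus appear only at very large $n$. It does not contradict the favorable simulations of \citet{psis}.

\begin{example}[Exponential mixtures]
Let the proposal be standard exponential. Let the target mix exponentials with rates $1-k$ and $1-k'$, where $0<k'<k<1/2$. Then $V'(x)=c_1e^{kx}+c_2e^{k'x}$ with $c_1,c_2>0$, so $A(x)\sim\lambda^2(c_2/c_1)e^{-\lambda x}$ with $\lambda=k-k'<k$. When $f_\infty\ne I$, default PSIS has error of exact order $n^{-(1-k')/2}$. For either component alone, $\lambda=\infty$ and the error is $O_p(n^{-1/2})$.
\end{example}

One might hope to remove the bias with a different fitting procedure. This cannot work for all integrands.

\begin{theorem}[Arbitrary fits]\label{thm:any}
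Suppose Assumption~\ref{ass:tail} holds and $\mu<\nu$. Use in \eqref{eq:psis} any statistics such that $\hat k\to k$ and $\hat\sigma/V'(x_n)\to1$ in probability. There is $c>0$ such that, with probability tending to one, the resulting weights have error at least $c|B_n|$ on one of the integrands
\[
1/(1+r),\qquad\cos\log r,\qquad\sin\log r.
\]
The last two are set to zero where $r=0$.
\end{theorem}

\section{Quantile Clipping with a Short Tail}
No schedule $M\asymp n^\theta$ is safe. For every $\theta>0$, Example~\ref{ex:gauss} falls under case (i) when $k$ is slightly below $1/2$, although the weights have finite variance. Lemma~\ref{lem:clip} suggests making $h$ as small as the desired confidence permits. Let $\qc$ be \eqref{eq:problem} with
\begin{equation}\label{eq:qc}
w_i=\min\{r_i,r_{(m+1)}\},\qquad m=\lceil6\log(7/\delta)\rceil.
\end{equation}
The following result uses neither of our two assumptions.

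\begin{theorem}[Quantile clipping]\label{thm:qc}
Let $\delta\le1/10$ and $n>m$. Fix any law of $r\ge0$ with $\E r=1$.
\begin{enumerate}
\item[(i)] For every $|f|\le1$, we have $|\qc-I|\le38K(m/n)$ with probability at least $1-\delta$.
\item[(ii)] Take any estimator based on $(r_i,f_i)_{i\le n}$, even one that knows the law of $r$. There is a conditional law of $f\in\{-1,1\}$ given $r$ under which its error is at least $K(m/n)/20$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}
By Lemma~\ref{lem:clip}, the error is at most $76(\E r^q)^{1/q}(m/n)^{1-1/q}$ for all $q\in(1,2]$ at once. In both examples, \eqref{eq:qc} therefore recovers the exponent $\nu$.

Clipping weights at an order statistic is due to \citet{koblents}, whose analysis assumes bounded weights. The moment rate alone could also be obtained from a ratio of trimmed means, and our proof borrows the quantile sandwich used for them by \citet{lugosi}. Lower bounds of the type in (ii) appear, for mean squared error, in \citet{wang} and \citet{ma}. The latter match theirs with a threshold computed from the known distributions. Theorem~\ref{thm:qc} shows that one fixed order statistic is a near-optimal threshold for every distribution, with high probability and with unnormalized weights.

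\section{Conclusion and Future Directions}
Viewing PSIS as bias-corrected quantile clipping yields its convergence rate. The correction is adequate only if the tail approaches the Pareto model at a sufficient polynomial speed. Gaussian problems fail this condition, and PSIS then converges more slowly than plain importance sampling. Clipping a logarithmic number of weights avoids the loss.

Several cases remain. On the boundary $\mu=\nu$, and for $k=1/2$ with $\mu>\nu$, we prove a rate bound but no limit law. We do not cover $k\le0$, unbounded integrands or Markov chain draws. We also make no claim about which estimator is better at the sample sizes used in practice. That would require finite-sample bounds for the fit \eqref{eq:fit}, or experiments.

\appendix
\part*{Appendix}

\section{Basic and Auxiliary Facts}
Below, $\eta>0$ is arbitrarily small. In particular $0<k-\eta<k+\eta<1$. Constants $C$ may depend on $\eta$ and on the distribution. In asymptotic arguments, inequalities between random quantities hold with probability tending to one. Dominated convergence with random parameters is applied along almost surely convergent subsequences. The symbol $\E_Y$ integrates over a fresh exponential $Y$ only.

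\paragraph{Regular variation.}
Since $V''/V'\to k$, l'H\^opital's rule gives $V'/V\to k$. Thus for $W\in\{V,V'\}$ we have $W(x)=e^{kx+o(x)}$, and
\begin{equation}\label{eq:potter}
e^{ky-\eta|y|}\le W(x+y)/W(x)\le e^{ky+\eta|y|}\qquad\text{when $x$ and $x+y$ are large.}
\end{equation}
For $\lambda<\infty$, the function $|A(\log t)|$ is regularly varying. So \eqref{eq:second} holds locally uniformly, $|A(x)|=e^{-\lambda x+o(x)}$, and
\begin{equation}\label{eq:potterA}
|A(x+y)|\le2e^{\eta y}|A(x)|\qquad\text{for large $x$ and all $y\ge0$.}
\end{equation}
These are the uniform convergence theorem and Potter's bound \citep[Chapter~1]{bgt}.

\paragraph{Order statistics.}
Using independent randomization at atoms, write $r_i=V(T_i)$ with independent standard exponentials $T_i$. Let $X$ be the $(M+1)$-th largest of them, so that $\tau=V(X)$. Then $e^{-X}$ has the law $\mathrm{Beta}(M+1,n-M)$. Hence $ne^{-X}=M+O_p(\sqrt M)$ and $X-x_n\to0$ in probability. Consequently
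\begin{equation}\label{eq:swap}
V'(X)=V'(x_n)(1+o_p(1)),\qquad A(X)=A(x_n)(1+o_p(1)).
\end{equation}
The overshoots $Y_1\ge\dots\ge Y_M$ of the largest $T_i$ above $X$ are independent of $X$. They are the order statistics of $M$ standard exponentials. By R\'enyi's representation, $Y_i=\sum_{j=i}^MT'_j/j$ with independent standard exponentials $T_j'$. Thus $\E Y_i=y_i+O(1/i)$ and $\operatorname{Var}Y_i\le2/i$. With Kolmogorov's maximal inequality, this gives
\begin{equation}\label{eq:renyi}
\E|Y_i-y_i|\le C/\sqrt i,\qquad\max_{i\le M}|Y_i-y_i|=O_p(1),\qquad\max_{\alpha M\le i\le M}|Y_i-y_i|=o_p(1)
\end{equation}
for every fixed $\alpha>0$.

\paragraph{Midpoint sums.}
Let $[t]$ be the integer nearest to $t$, so $|[t]-t|\le\min\{t,1/2\}$. For almost every $s>0$, exactly $[Me^{-s}]$ of the $y_i$ exceed $s$. If $|G'(s)|\le\Delta e^{(k+\eta)s}$, it follows that
\begin{equation}\label{eq:mid}
\frac1M\sum_{i\le M}G(y_i)-\E_YG(Y)=\frac1M\int_0^\infty G'(s)\bigl([Me^{-s}]-Me^{-s}\bigr)ds=O(\Delta M^{k+\eta-1}).
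\end{equation}

\paragraph{Concentration and testing.}
A binomial variable with mean $a$ is at least $2a$ with probability at most $e^{-a/3}$. It is at most $a/2$ with probability at most $e^{-a/8}$. For an average of $n$ i.i.d.\ variables in $[0,t]$ with second moment at most $v$, each one-sided deviation exceeds $\sqrt{2vm/n}+tm/(3n)$ with probability at most $e^{-m}$ (Bernstein). Every test between two laws errs under one of them with probability at least $e^{-\mathrm{KL}}/4$ (Bretagnolle--Huber).

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:clip}}
Let $K_t$ be the expression minimized in \eqref{eq:K}, and take $r=V(Y)$. The event $S=\{Y>\log(1/h)\}$ has probability $h$. Since $r=(r-t)_++\min\{r,t\}$, Cauchy--Schwarz gives
\[
h\tau_h+\E(r-\tau_h)_+=\E[r\mathbf 1_S]\le K_t.
\]
Next, $\min\{r,\tau_h\}\le\min\{r,t\}+\min\{(r-t)_+,\tau_h\}$. By Minkowski's inequality,
\[
\sqrt{h\,\E\min\{r,\tau_h\}^2}\le K_t+\sqrt{h\tau_h\,\E(r-t)_+}\le2K_t.
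\]
Now take the infimum over $t$ in both bounds.

The lower bound on $K$ follows from $K_t\ge\sqrt h\,(\E(r-t)_++\E\min\{r,t\})=\sqrt h$. For the upper bound, use $(r-t)_+\le r^qt^{1-q}$ and $\min\{r,t\}^2\le r^qt^{2-q}$ with $t=(\E r^q/h)^{1/q}$. \qed

\subsection{Linearization of the smoothed tail}
Put $\kappa_0=\kappa(X)$, $\eps=A(X)$ and
\[
Q(y)=\frac{V(X+y)-V(X)}{V'(X)},\qquad\text{so that}\qquad z_i=V'(X)Q(Y_i).
\]
When $\lambda=\infty$, all terms containing $\eps$ are zero.

\begin{lemma}\label{lem:lin}
Let $(\gamma,\sigma)\to(k,1)$ in probability. Define $G=Q-\sigma D_\gamma$ and
\[
\Delta=|\eps|+|\sigma-1|+|\gamma-\kappa_0|,\qquad
L(z)=\frac1{z^2}\Bigl(\frac{\eps}{z+\lambda}-(\sigma-1)z-(\gamma-\kappa_0)\Bigr).
\]
\begin{enumerate}
\item[(a)] For all $s\ge0$, $|G(s)|+|G'(s)|\le C\Delta e^{(k+\eta)s}$.
\item[(b)] For each fixed complex $a$ with $\operatorname{Re}a\ge0$,
\[
\E_Y[e^{-aY}G(Y)]=\frac{L(1-k+a)}{1+a}+o_p(\Delta).
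\]
\item[(c)] Form the weights \eqref{eq:psis} with shape $\gamma$ and scale $\sigma V'(X)$. Then $u_i=(r_{(i)}-w_{(i)})/V'(X)$ satisfies
\[
\frac1M\sum_{i\le M}|u_i-G(y_i)|+\frac1M\Bigl(\sum_{i\le M}u_i^2\Bigr)^{1/2}=O_p(M^{-\nu+\eta}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\log Q'(s)-\kappa_0s=\int_0^s\!\!\int_0^uA(X+v)\,dv\,du.
\]
By \eqref{eq:potterA}, this is at most $|\eps|s^2e^{\eta s/3}$ in absolute value. For fixed $s$ it equals $\eps(\phi(s)+o_p(1))$, where $\phi(s)=\int_0^s\int_0^ue^{-\lambda v}dv\,du$. Both $Q'(s)$ and $e^{\kappa_0s}$ are at most $e^{(k+\eta/3)s}$. Apply the mean value theorem to $Q'(s)-e^{\kappa_0s}$ and to $\sigma e^{\gamma s}-e^{\kappa_0s}$. This gives
\begin{equation}\label{eq:Gprime}
G'(s)=e^{ks}\bigl\{\eps\phi(s)-(\sigma-1)-(\gamma-\kappa_0)s\bigr\}+\Delta R_n(s),
\end{equation}
where $R_n\to0$ pointwise and $|R_n(s)|\le Ce^{(k+\eta)s}$. Since $G(0)=0$, part (a) follows.

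Integration by parts gives $\E_Y[e^{-aY}G(Y)]=(1+a)^{-1}\int_0^\infty e^{-(1+a)s}G'(s)ds$. The expression in braces in \eqref{eq:Gprime} has Laplace transform $L$. Dominated convergence yields (b).

For (c), write
\[
u_i-G(y_i)=Q(Y_i)-Q(y_i)+\bigl(\sigma D_\gamma(y_i)-Q(Y_1)\bigr)_+.
\]
By \eqref{eq:potter} and \eqref{eq:renyi}, uniformly in $i$,
\[
|Q(Y_i)-Q(y_i)|\le O_p(1)\,(M/i)^{k+\eta}|Y_i-y_i|.
\]
Since $\E|Y_i-y_i|\le C/\sqrt i$, the average of these terms is $O_p(M^{-\nu+2\eta})$.

Next, $Q(Y_1)\ge M^{k-\eta}$ and $\sigma D_\gamma(y_i)\le C(M/i)^{k+\eta}$. So at most $CM^{2\eta/k}$ of the positive parts are nonzero, and their average over $i\le M$ is at most $CM^{k-1+\eta+2\eta/k}$.

Finally, $|u_i|\le O_p(1)(M/i)^{k+\eta}$ uniformly in $i$. Hence $M^{-1}(\sum u_i^2)^{1/2}=O_p(M^{-\nu+2\eta})$. As $\eta$ is arbitrary, (c) follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fit}}
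The fit is scale equivariant, so we work in units where $V'(X)=1$ and $z_i=Q(Y_i)$. Put $\omega=\sqrt{\log M/M}$.

\paragraph{1. The limiting likelihood.}
Let $g_0(b)=\E\log(1+bD_k(Y))$, and define $\ell_0$ from $g_0$ as $\ell$ is defined from $g$. Then $\ell_0(b)$ is the expected log-density, at $D_k(Y)$, of the GPD with shape $g_0(b)$ and scale $g_0(b)/b$. For $b=0$ this law is exponential. It is the law of $D_k(Y)$ only for $b=k$. By Gibbs' inequality, $k$ is the unique maximizer of $\ell_0$ on $[0,\infty)$. Using $1+kD_k(Y)=e^{kY}$, we find
\[
g_0(k)=k,\qquad g_0'(k)=\frac1{1+k},\qquad g_0''(k)=\frac{-2}{(1+k)(1+2k)},
\]
and hence $\ell_0''(k)=-(1+k)^{-2}(1+2k)^{-1}<0$.

We have $\E_Y|Q(Y)-D_k(Y)|\to0$. The law of large numbers then gives pointwise convergence in probability of $g(b)/b$ for $b\ge0$, and of $g'(b)$ and $g''(b)$ for $b>0$. These functions are monotone and their limits are continuous. Therefore $\ell\to\ell_0$ uniformly on each interval $[0,B]$, and $\ell''\to\ell_0''$ uniformly near $k$.

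\paragraph{2. Grid points outside $[0,B]$.}
Since $Q'\ge1$, we have $z_i\ge Y_i$. So for $b\ge B$,
\[
\ell(b)=-\frac1M\sum_i\log(1/b+z_i)-\log g(b)-1\le-\E\log Y-\log g_0(B)-1+o_p(1).
\]
For a large fixed $B$, this is below $\ell_0(k)-1$.

Now suppose $b_j<0$, and let $\bar z$ be the average excess. From \eqref{eq:fit} and $z_1\ge z^*$ we get $1+b_jz_1\ge1/(12J)$. Convexity of $z\mapsto-\log(1+b_jz)$ gives
\[
|b_j|\bar z\le-g(b_j)\le(\bar z/z_1)\log(12J)=o_p(1),
\]
because $z_1\ge M^{k-\eta}$. Thus $\ell(b_j)\le-\log\bar z-1+o_p(1)=\ell_0(0)+o_p(1)$, uniformly over such $j$.

\paragraph{3. The grid average.}
By Steps 1 and 2, there are a compact neighborhood $N\subset(0,\infty)$ of $k$ and constants $c,C>0$ with the following properties. On $N$ we have $-C\le\ell''\le-c$. The maximizer $\tilde b$ of $\ell$ on $N$ tends to $k$. Every grid point outside $N$ has $\ell(b_j)\le\ell(\tilde b)-c$.

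Since $z^*\to D_k(\log(4/3))$ and $1/z_1\to0$, the grid covers $N$ with spacing $O(1/J)$, and $|b_j|\le C\sqrt J$ for all $j$. Some grid point therefore has $M(\ell(\tilde b)-\ell(b_j))\le C$. For a large constant $C'$, each grid point with $|b_j-\tilde b|>C'\omega$ then has normalized weight at most $M^{-2}$ in \eqref{eq:fit}. Hence
\[
\hat b=\tilde b+O_p(\omega),\qquad\ell'(\hat b)=O_p(\omega).
\]
With $\gamma=g(\hat b)$, we obtain $(\gamma,\hat\sigma)\to(k,1)$ and $\hat k=\gamma+O_p(1/M)$.

\paragraph{4. The likelihood equations.}
Let $\psi_1(z)=\log(1+\hat bz)$ and $\psi_2(z)=1/(1+\hat bz)$. We have the identities
\[
b\ell'(b)=1-bg'(b)\frac{1+g(b)}{g(b)},\qquad bg'(b)=1-\frac1M\sum_i\frac1{1+bz_i}.
\]
By Step 3, the sample means of $\psi_1$ and $\psi_2$ are thus $\gamma$ and $1/(1+\gamma)+O_p(\omega)$.

Given $X$, these sample means differ from their expectations by $O_p(M^{-1/2})$, uniformly in the parameter $b\in N$. To see this, bound the supremum by the deviation at one point plus the integral over $N$ of the absolute deviation of the $b$-derivative. All summands involved have bounded variance.

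The fitted law has exactly the means $\gamma$ and $1/(1+\gamma)$, because $1+\hat b\hat\sigma D_\gamma(Y)=e^{\gamma Y}$. Therefore
\begin{equation}\label{eq:score}
\E_Y\bigl[\psi_j(Q(Y))-\psi_j(\hat\sigma D_\gamma(Y))\bigr]=O_p(\omega),\qquad j=1,2.
\end{equation}

\paragraph{5. Interpolation.}
Apply Lemma~\ref{lem:lin} to $(\gamma,\hat\sigma)$. The integrand in \eqref{eq:score} is $G(Y)$ times $\psi_j'$ at an intermediate point. This factor is bounded, and it converges pointwise to $ke^{-kY}$ for $j=1$ and to $-ke^{-2kY}$ for $j=2$. Parts (a) and (b), with $a=k$ and $a=2k$, give
\[
|L(1)|+|L(1+k)|=o_p(\Delta)+O_p(\omega).
\]
Up to this error, the affine function $(\hat\sigma-1)z+(\gamma-\kappa_0)$ interpolates $\eps/(z+\lambda)$ at $z=1$ and $z=1+k$. In particular $\Delta\le C|\eps|+o_p(\Delta)+O_p(\omega)$. The error of exact linear interpolation of $1/(z+\lambda)$ at these two points is
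\[
\frac{(z-1)(z-1-k)}{(z+\lambda)(1+\lambda)(1+k+\lambda)}.
\]
At $z=1-k$ this equals $(1-k)^2\beta$. We conclude that
\begin{equation}\label{eq:key}
\Delta=O_p(|\eps|+\omega),\qquad L(1-k)=\beta\eps+o_p(|\eps|)+O_p(\omega).
\end{equation}
Replacing $\gamma$ by $\hat k$ changes $\Delta$ and $L(1-k)$ by $O_p(1/M)$, so \eqref{eq:key} also holds for $(\hat k,\hat\sigma)$. For that pair, $\E_YG(Y)=e(\tau)-\hat\sigma/(1-\hat k)$. Lemma~\ref{lem:lin}(b) with $a=0$, together with \eqref{eq:swap}, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We use Lemma~\ref{lem:lin} with $(\gamma,\sigma)=(\hat k,\hat\sigma/V'(X))$. Let $\bar f(t)=\E[f\mid r=t]$ and $d_i=f_i-\bar f(r_i)$. Then
\begin{equation}\label{eq:split}
f_i-I=(f_\infty-I)+(\bar f(r_i)-f_\infty)+d_i.
\end{equation}
Given all the $T_i$, the $d_i$ are independent, centered and bounded by $2$. By Assumption~\ref{ass:f}, $\sup_{t\ge\tau}|\bar f(t)-f_\infty|=o_p(1)$.

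\paragraph{1. The general bound and parts (i) and (ii).}
Lemma~\ref{lem:lin}, \eqref{eq:mid} and \eqref{eq:key} give
\[
\frac1M\sum_{i\le M}u_i=\beta\eps+o_p(|\eps|)+O_p(M^{-\nu+\eta}),\qquad
\frac1M\sum_{i\le M}|u_i|=O_p(|\eps|+M^{-\nu+\eta}).
\]
Also $M^{-1}\sum_iu_id_{(i)}=O_p(M^{-\nu+\eta})$, by Lemma~\ref{lem:lin}(c) and the conditional Chebyshev inequality. Combine these using \eqref{eq:split} and multiply by $hV'(X)$:
\begin{equation}\label{eq:expansion}
\frac1n\sum_iw_i(f_i-I)=\frac1n\sum_ir_i(f_i-I)+(I-f_\infty)B_n+o_p(|B_n|)+O_p(n^{-\nu'+\eta}).
\end{equation}
Here $\nu'=(1-\theta)(1-k)+\theta\nu$. We have $\nu'\ge\nu$, strictly if $k<1/2$.

The same bounds show that $n^{-1}\sum w_i=n^{-1}\sum r_i+o_p(1)\to1$. So $\ps-I$ is the left side of \eqref{eq:expansion} times $1+o_p(1)$. The first term on the right is $O_p(n^{-\nu+\eta})$, and it obeys the central limit theorem when $k<1/2$. This proves the general bound, (i) and (ii).

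\paragraph{2. Part (iii): the largest weights.}
From now on $\mu>1-k$ and $k-\eta>1/2$. Put $v_i=V(X+y_i)$. The total absolute difference between the uncapped weights and the $v_i$ is
\[
V'(X)\sum_{i\le M}|G(y_i)|\le CV'(X)M\Delta=O_p\bigl(n|B_n|+n^{k-\theta(k-1/2)+o(1)}\bigr)=o_p(a_n).
\]
We may therefore take $w_{(i)}=\min\{v_i,r_{(1)}\}$ for $i\le M$.

Note that $X+y_i=\log n-\log(i-1/2)+o_p(1)$. By \eqref{eq:potter}, $v_i/a_n\to p_i$ for fixed $i$, and $v_i/a_n\le Ci^{-k+\eta}$ for all $i\le M$. Since $ne^{-\max_iT_i}\Rightarrow Y$, we also have $r_{(1)}/a_n\Rightarrow Y^{-k}$. Capping only moves $v_i$ closer to $r_{(i)}$, so \eqref{eq:renyi} gives
\begin{equation}\label{eq:l1}
\sum_i|w_i-r_i|\le O_p(a_n)\sum_{i\le M}i^{-k+\eta}|Y_i-y_i|=O_p(a_n).
\end{equation}

\paragraph{3. Part (iii): the total weight.}
Let $c_+=\E_YV(X+Y)$ and $c_-=\E_Y[V(Y)\mid Y<X]$. Use the identity in \eqref{eq:mid} with the substitution $t=Me^{-s}$:
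\[
\frac1{a_n}\Bigl(\sum_{i\le M}v_i-Mc_+\Bigr)=\int_0^M\frac{V'(X+\log(M/t))}{a_n}\,\frac{[t]-t}{t}\,dt
\ \longrightarrow\ k\int_0^\infty\frac{[t]-t}{t^{k+1}}\,dt.
\]
The integrand is dominated by $C\max\{t^{-k-\eta},t^{-k+\eta}\}\min\{1,1/t\}$, which is integrable. The limit equals
\[
\lim_{N\to\infty}\Bigl(\sum_{i\le N}p_i-\frac{N^{1-k}}{1-k}\Bigr)=(2^k-1)\zeta(k).
\]

Given $X$, the $n-M-1$ smallest weights form an i.i.d.\ sample with mean $c_-$ and second moment $e^{(2k-1)X+o(X)}$. The conditional expectation of their sum of squares is thus $n^{2k-\theta(2k-1)+o_p(1)}=o_p(a_n^2)$. Since $\tau=o_p(a_n)$, we get
\begin{equation}\label{eq:body}
\sum_{i>M}r_{(i)}=(n-M)c_-+o_p(a_n),\qquad\sum_{i>M}r_{(i)}^2=o_p(a_n^2).
\end{equation}
From $(1-e^{-X})c_-+e^{-X}c_+=1$ and $c_+\le CV(X)$,
\[
(n-M)c_-+Mc_+-n=(M-ne^{-X})(c_+-c_-)=O_p(\sqrt M\,V(X))=o_p(a_n).
\]
Only $O_p(1)$ of the $v_i$ exceed $r_{(1)}$. Altogether,
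\begin{equation}\label{eq:total}
\frac1{a_n}\Bigl(\sum_iw_i-n\Bigr)=(2^k-1)\zeta(k)-\sum_{i\ge1}\bigl(p_i-r_{(1)}/a_n\bigr)_++o_p(1).
\end{equation}

\paragraph{4. Part (iii): the numerator.}
Let $\chi(t)=t(\bar f(t)-f_\infty)$. Then $\E\chi(r)=I-f_\infty$ and $\chi(t)=o(t)$. By \eqref{eq:split} and \eqref{eq:l1},
\[
\sum_iw_i(f_i-I)=(f_\infty-I)\Bigl(\sum_iw_i-n\Bigr)+\sum_i\bigl(\chi(r_i)-\E\chi(r)\bigr)+\sum_iw_id_i+o_p(a_n).
\]
By \eqref{eq:potter}, $n\E[r^2;r\le a_n]=O(a_n^2)$ and $n\E[r;r>a_n]=O(a_n)$. With $|\chi(r)|$ in place of $r$ in the integrands, both bounds become $o(\cdot)$, since $\chi(t)=o(t)$ and $n=o(a_n^2)$. Splitting at $r=a_n$ shows that the middle sum is $o_p(a_n)$.

In the last sum, the terms beyond the $N$ largest weights have conditional variance at most $(CN^{1-2k+2\eta}+o_p(1))a_n^2$, by Step 2 and \eqref{eq:body}. For fixed $N$, the conditional law of $(d_{(1)},\dots,d_{(N)})$ given the $T_i$ converges to that of $(F_i-f_\infty)_{i\le N}$. Let $n\to\infty$ and then $N\to\infty$, and use \eqref{eq:total}. This gives the stated limit.

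The limit has all moments. Its first series is at most $C(1+Y)$, and its second is conditionally sub-Gaussian because $\sum p_i^2<\infty$. \qed

\subsection{Verification of Example \ref{ex:gauss}}
By symmetry take $c\ge0$. Let $H(t)=-\log\Prob(|Z+c|>t)$ and $H_0(t)=-\log\Prob(Z>t)$. Then
\[
H(t)=H_0(t-c)-\log\bigl(1+e^{H_0(t-c)-H_0(t+c)}\bigr).
\]
The last term is constant if $c=0$. If $c>0$, it and all its derivatives are exponentially small.

The normal hazard has a full asymptotic expansion $H_0'(t)=t+1/t-2/t^3+\cdots$. It may be differentiated term by term, because $H_0''=H_0'(H_0'-t)$.

With $t=H^{-1}(x)\sim\sqrt{2x}$, we have $V(x)\propto e^{kt^2/2}$ and $V'(x)\propto te^{kt^2/2}/H'(t)$. Hence
\[
\kappa(x)=\frac1{H'(t)}\Bigl(kt+\frac1t-\frac{H''(t)}{H'(t)}\Bigr)=k+\frac{kc}t+\frac{k(c^2-1)}{t^2}+O(t^{-3}),
\]
and this expansion may again be differentiated. So $A=H'(t)^{-1}d\kappa/dt$ is asymptotic to $-kc/t^3$ if $c>0$, and to $2k/t^4$ if $c=0$. Both satisfy \eqref{eq:second} with $\lambda=0$. \qed

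\subsection{Proof of Theorem \ref{thm:any}}
Apply Lemma~\ref{lem:lin} to the given fit. Write the integrands as $f^0=1/(1+r)$ and the complex function $f^1=e^{\im\log r}$. Let their target means be $I_0>0$ and $I_1$. Put
\[
N_j=\frac1M\sum_{i\le M}u_i\bigl(f^j_{(i)}-I_j\bigr),\qquad j=0,1.
\]
On the tail, $f^0\to0$ uniformly. By \eqref{eq:potter} and \eqref{eq:renyi}, $f^1_{(i)}=e^{\im\log\tau}e^{\im ky_i}+o_p(1)$ uniformly over $\alpha M\le i\le M$. The indices $i<\alpha M$ contribute at most $C\Delta\alpha^{1-k-\eta}$ to $M^{-1}\sum|G(y_i)|$, and $\alpha>0$ is arbitrary. Now use Lemma~\ref{lem:lin}, and apply \eqref{eq:mid} to $G(y)$ and to $G(y)e^{\im ky}$. Up to errors $o_p(\Delta)+O_p(M^{-\nu+\eta})$,
\[
N_0=-I_0L(1-k),\qquad N_1=e^{\im\log\tau}\,\frac{L(1-k-\im k)}{1-\im k}-I_1L(1-k).
\]

The function $z^2(z+\lambda)L(z)$ is a real polynomial of degree at most two. If it vanishes at $1-k$ and $1-k-\im k$, then it also vanishes at $1-k+\im k$, so it is zero. This forces $\eps=\sigma-1=\gamma-\kappa_0=0$. By linearity, there is a constant $c>0$ such that
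\[
|L(1-k)|+|L(1-k-\im k)|\ge c\Delta.
\]
Since $\Delta\ge|\eps|$, we get $|N_0|+|N_1|\ge c'|\eps|-O_p(M^{-\nu+\eta})$ for some $c'>0$.

Finally, $n^{-1}\sum w_i\to1$, and
\[
\frac1n\sum_iw_i(f^j_i-I_j)=-hV'(X)N_j+O_p(n^{-\nu+\eta}).
\]
Because $\mu<\nu$, all remainders are $o_p(|B_n|)$ for small $\eta$. The claim follows from \eqref{eq:swap}. \qed

\subsection{Proof of Theorem \ref{thm:qc}}
Here $h=m/n$ and $K=K(h)$.

\paragraph{1. Upper bound.}
The error never exceeds $2$, so we may assume $K\le1/19$. Then $h\le K^2<1/2$. Apply the binomial bounds to the numbers of $T_i$ above $\log(2/h)$ and above $\log(1/(2h))$. With probability at least $1-e^{-m/6}-e^{-m/4}$,
\[
\tau_{2h}\le r_{(m+1)}\le\tau_{h/2}.
\]
We have $K(h/2)\le K$ and $K(2h)\le\sqrt2K$. So Lemma~\ref{lem:clip} gives
\[
\E(r-\tau_{2h})_+\le2K,\qquad h\tau_{h/2}\le2K,\qquad\sqrt{2h\,\E\min\{r,\tau_{h/2}\}^2}\le4K.
\]
Let $\varphi$ be a function of the draw with values in $[0,1]$. The average $n^{-1}\sum w_i\varphi_i$ lies between the averages clipped at the fixed levels $\tau_{2h}$ and $\tau_{h/2}$. By Bernstein's inequality, each side of
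\[
-7K\le\frac1n\sum_iw_i\varphi_i-\E[r\varphi]\le5K
\]
fails with additional probability at most $e^{-m}$.

Use both sides for $\varphi=(f-I)_+/2$ and $\varphi=(I-f)_+/2$, which have the same value of $\E[r\varphi]$. Use the left side for $\varphi=1$. This gives
\[
|\qc-I|\le\frac{24K}{1-7K}\le38K.
\]
The total failure probability is at most $7e^{-m/6}\le\delta$.

\paragraph{2. Lower bound.}
Suppose first that $\Prob(r>0)>h$. By continuity, there is $t>0$ such that $s(r)=\min\{r/t,1\}$ has $\E s^2=h$. Then
\[
\E[rs]=\E(r-t)_++\frac{\E\min\{r,t\}^2}{t}=\E(r-t)_++\sqrt{h\,\E\min\{r,t\}^2}\ge K.
\]
If instead $\Prob(r>0)\le h$, take $s=\mathbf 1\{r>0\}$. Then $\E s^2\le h$ and $\E[rs]=1\ge K$.

Consider the two laws with $f\in\{-1,1\}$ and $\E[f\mid r]=\pm s(r)/20$. Their values of $I$ are $\pm\E[rs]/20$. Since $a\log\frac{1+a}{1-a}\le3a^2$ for $0\le a\le1/2$, the KL divergence between the two samples is at most $3m/400$. An estimate with error below $K/20$ identifies the law by its sign. By the Bretagnolle--Huber inequality, under one of the two laws the error is at least $K/20$ with probability at least
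\[
\tfrac14e^{-3m/400}\ge\tfrac15\delta^{1/20}>\delta.
\]
This completes the proof. \qed

\end{document}
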